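\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\stitle}[1]{\vspace{1ex}\noindent{\bf #1}}
\newcommand{\mul}{\mathsf{mul}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Nearest Neighbor Classifiers over Possible Worlds:\\ Counting Predictions in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incomplete training set stands for exponentially many possible worlds, and classifiers trained on different worlds may disagree. The \emph{counting query} of Karla\v{s} et al.\ asks how many worlds support each prediction. For the $K$-nearest neighbor classifier with $N$ examples, $M$ candidates per example and $L$ labels, they answer it with about $NMK^2$ arithmetic operations when $L=2$, and about $NML^2K^3$ in general. We improve these bounds. Up to logarithmic factors, we compute the exact counts with $NM$ operations for two labels, $NMK$ for any constant number of labels, and $NMK^2$ for any number of labels. We then remove the dependence on both $K$ and $L$ at the price of bounded precision: a deterministic algorithm finds the fraction of worlds supporting every label, to additive error $\varepsilon$, in $NM\log^{O(1)}(NM/\varepsilon)$ bit operations. We also show that exact arithmetic programs of near-linear size for three labels and weighted candidates would imply that the exponent of matrix multiplication is two. As an application, the selection step of the CPClean data cleaning algorithm drops from quadratic to near-linear cost for binary classification.
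\end{abstract}

\section{Introduction}

Training data often has missing or doubtful cells, and each way of filling them in gives a different model. Karla\v{s} et al.~\cite{cp} introduced \emph{certain predictions} (CP) to reason about all of these models at once. Their checking query (Q1) asks whether all possible worlds agree on a test example. Their counting query (Q2) asks how many worlds predict each label, and it is the primitive that drives their data cleaning method. For the $K$-nearest neighbor (KNN) classifier they answer Q2 in polynomial time, but the cost grows quickly with $K$ and with the number $L$ of labels. This matters because $K$ is often chosen to grow with the data, for instance as $\sqrt N$. We study the following question: \textit{Can the counting query be answered at about the cost of reading the data, whatever the number of neighbors and labels?}

\stitle{\emph{Counting over Possible Worlds.}} With $N$ examples and at most $M$ candidates for each, the SortScan (SS) algorithm of~\cite{cp} takes
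\[
O\big(NM(\log(NM)+K^2\log N+L^2K^3)\big)
\]
operations. For $L\le3$ the last term can be omitted. Fan and Koutris~\cite{fk} later improved the checking query and extended both queries to functional dependencies, but their counting algorithm is exponential in $L$. For two labels one can reach $O(NMK)$ operations after sorting, by combining an observation of Angiulli and Fassetti~\cite{af} with the incremental rank computations of~\cite{bern,chang}. We know of no better bounds.

\stitle{\emph{Exact Counting.}} These scanning algorithms maintain a distribution with $K+1$ entries at every candidate. For two labels only one number is needed from each distribution, and we extract all these numbers without forming the distributions. For more labels, we share work between the possible vote counts of the winner, or between consecutive candidates.

\stitle{\emph{High-Precision Counting.}} Applications such as data cleaning use the counts only through the fraction of worlds that support each label. Sampling estimates these fractions at a cost proportional to $1/\varepsilon^2$. We compute them deterministically, in near-linear time for every $K$ and $L$, with only polylogarithmic dependence on $1/\varepsilon$. The main ingredient is a compact description of the joint distribution of the maximum and the sum of the vote counts, which can be updated quickly during the scan.

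\paragraph*{Summary of Contributions}
\begin{itemize}
\item[\textbf{(C1)}] We give faster exact algorithms for Q2, including a near-linear one for two labels and every $K$ (Theorem~\ref{thm:exact}).
\item[\textbf{(C2)}] We give a near-linear high-precision algorithm for every $K$ and $L$ (Theorem~\ref{thm:prec}), and identify an obstacle to making it exact (Theorem~\ref{thm:mm}).
\item[\textbf{(C3)}] We obtain the effect of every possible cleaning step from $O(L)$ times the cost of one query (Corollary~\ref{cor:clean}).
\end{itemize}

\paragraph*{Moving Forward} For three or more labels our near-linear algorithm has additive error, so it does not give relative accuracy for exponentially small fractions. Its polylogarithmic factor is large, and we have not implemented it. Whether exact counting takes near-linear time for three labels remains open.

\paragraph*{Paper Organization} Section~\ref{sec:cp} recalls the model, Section~\ref{sec:alg} presents the algorithms, and Section~\ref{sec:clean} applies them to data cleaning. Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and conclude. The longer proofs are in the appendix.

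\section{Certain Prediction (CP)}\label{sec:cp}

\paragraph*{Data Model} We use the model of~\cite{cp}.

\begin{definition}[Incomplete Dataset]
An \emph{incomplete dataset} consists of nonempty finite \emph{candidate sets} $\mathcal C_1,\dots,\mathcal C_N$ of feature vectors, with labels $y_1,\dots,y_N\in[L]$. A \emph{possible world} chooses one candidate from each set.
\end{definition}

Write $M=\max_i|\mathcal C_i|$ and $n=\sum_i|\mathcal C_i|\le NM$. We assume $1\le K\le N$. We also assume that every label occurs, so that $L\le N$.

Fix a test example and sort the candidates from most to least similar to it, breaking ties by a fixed rule. We identify each candidate with its \emph{position} $\tau\in[n]$. In each world, the KNN classifier predicts the most frequent label among the first $K$ chosen candidates. A tied vote goes to the smallest label.

\begin{definition}[Q2: Counting]
$Q2(l)$ is the number of possible worlds that predict $l$, and $\overline{Q2}(l)=Q2(l)/\prod_i|\mathcal C_i|$ is their fraction.
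\end{definition}

More generally, give each candidate a weight $w_\tau$, and give each world the product of the weights of its candidates. Let $Q(l)$ be the total weight of the worlds that predict $l$. Unit weights give $Q2$, the weights $1/|\mathcal C_i|$ give $\overline{Q2}$, and arbitrary probabilities give a block-independent probabilistic database.

\paragraph*{Cost Model} Our bounds omit the initial $n$ similarity evaluations and the $O(n\log n)$ sort. For exact algorithms we follow~\cite{cp} and charge one operation for adding, subtracting or multiplying counts, although counts can have $N\log M$ bits. For the high-precision algorithm we count bit operations on a random access machine.

We write $\log x$ for $\max\{1,\log_2x\}$ and put $\mul(d)=d\log d\log\log d$. Over any commutative ring, polynomials of degree $d$ can be multiplied in $O(\mul(d))$ operations~\cite{ck}. We write $[z^k]F$ for a coefficient of $F$, taken to be zero when $k<0$, and $F^{\le c}$ for the part of $F$ of degree at most $c$.

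\begin{figure}[t]
\centering\small
\begin{tabular}{cclcc}
\hline
$L$ & Answer & Previous bound & This paper & Section\\
\hline
$2$ & exact & $NMK^2$~\cite{cp}; $NMK$ via~\cite{af,bern} & $NM$ & \ref{sec:ws}\\
constant & exact & $NMK^2$ for $L=3$, then $NMK^3$~\cite{cp} & $NMK$ & \ref{sec:ts}\\
any & exact & $NML^2K^3$~\cite{cp} & $NMK^2$ & \ref{sec:ts}\\
any & fraction $\pm\,\varepsilon$ & $NML^2K^3$~\cite{cp}; $NM+N/\varepsilon^2$ by sampling & $NM$ & \ref{sec:cs}\\
\hline
\end{tabular}
\caption{Cost of Q2 for arbitrary $K$, up to factors polylogarithmic in $NM$ and $1/\varepsilon$.}
\label{fig:summary}
\end{figure}

\section{Efficient Solutions for the Counting Query}\label{sec:alg}

\stitle{\emph{Summary of Results.}} We present three algorithms: WS (WindowScan), TS (TreeScan) and CS (CellScan). Figure~\ref{fig:summary} compares them with earlier bounds. The first two are exact.

\begin{theorem}\label{thm:exact}
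For weights in any commutative ring, all values $Q(1),\dots,Q(L)$ can be computed without division in
\begin{enumerate}
\item[(a)] $O(n\log N\log^2K\log\log K)$ operations if $L=2$;
\item[(b)] $O\big(n\,\mul(K)(\log N+4^L\log K)\big)$ operations for every $L$;
\item[(c)] $O\big(n\,\mul(K)(\log N+K\log L)\big)$ operations for every $L$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:prec}
Given $0<\varepsilon\le1/2$, a deterministic algorithm computes all of $\overline{Q2}(1),\dots,\overline{Q2}(L)$ to additive error $\varepsilon$ in
\[
(n+MK)\log^{O(1)}(n/\varepsilon)
\]
bit operations. The implied constants are absolute, and $n+MK\le2NM$.
\end{theorem}

A \emph{program} is a sequence of operations $+,-,\times$ on inputs, constants and earlier results. Once the dataset and its order are fixed, each algorithm of Theorem~\ref{thm:exact} is a program in the weights. The next theorem, proved in Appendix~\ref{app:mm}, shows that extending part (a) to three labels would give $\omega=2$. It concerns such programs only, and not every algorithm for unit weights.

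\begin{theorem}\label{thm:mm}
Let $\omega$ be the exponent of matrix multiplication over $\mathbb C$. For infinitely many $n$ there is an instance with three labels and $n$ candidates on which every program over $\mathbb C$ that computes $Q(3)$ from the weights has size $\Omega(n^{\omega/2})$.
\end{theorem}

\subsection{Two Building Blocks}

\paragraph*{Building Block 1: Boundary Polynomials} Like SS, we group the worlds by their $K$-th chosen candidate. For a position $\tau$ put
\[
f_{i,\tau}(z)=
\begin{cases}
w_\tau z & \text{if }\tau\in\mathcal C_i,\\
\sum_{\tau'\in\mathcal C_i,\,\tau'>\tau}w_{\tau'}+z\sum_{\tau'\in\mathcal C_i,\,\tau'<\tau}w_{\tau'} & \text{otherwise,}
\end{cases}
\qquad
P_{l,\tau}=\prod_{i:\,y_i=l}f_{i,\tau}.
\]
We drop $\tau$ when it is clear and write $p_l(c)=[z^c]P_l$. The product $\prod_lp_l(\gamma_l)$ is the weight of the worlds that choose $\tau$ and, for each $l$, choose exactly $\gamma_l$ candidates of label $l$ at positions up to $\tau$. Splitting by the number $c$ of votes of the winner gives
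\begin{equation}\label{eq:boundary}
Q(l)=\sum_{\tau=1}^n\sum_{c\ge0}[z^K]W_{l,\tau}(c),
\qquad
W_l(c)=\prod_{j<l}P_j^{\le c-1}\cdot p_l(c)z^c\cdot\prod_{j>l}P_j^{\le c}.
\end{equation}
At most two factors $f_{i,\tau}$ change from $\tau$ to $\tau+1$. A balanced product tree for each label therefore maintains all $P_l$ with $O(\log N)$ polynomial multiplications per position, as in~\cite{cp}.

\paragraph*{Building Block 2: All Labels at Once} Induction on $L$ shows that
\begin{equation}\label{eq:matrix}
\text{the top right entry of }\ \prod_{j=1}^L\begin{pmatrix}F_j&u_jG_j\\0&H_j\end{pmatrix}
\ \text{ is }\ \sum_{l=1}^Lu_l\prod_{j<l}F_j\cdot G_l\cdot\prod_{j>l}H_j .
\end{equation}
This lets us compute the single linear form $\sum_lu_lQ(l)$. We recover its coefficients by differentiation.

\begin{lemma}[Baur and Strassen~\cite{bs}]\label{lem:bs}
A program of size $S$ for a polynomial can be turned, in time $O(S)$, into a program of size $O(S)$ for all its first partial derivatives.
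\end{lemma}

\subsection{WS Algorithm: Two Labels}\label{sec:ws}

\paragraph*{Key Idea} Let $h=\lceil K/2\rceil$. Label 1 wins exactly when the world has an $h$-th candidate of label 1 and at most $K-h$ candidates of label 2 precede it. For odd $K$ this is Proposition~2.6 of~\cite{af}. Hence
\begin{equation}\label{eq:binary}
Q(1)=\sum_{\tau\text{ of label }1}[z^h]P_{1,\tau}\cdot[z^{K-h}]\frac{P_{2,\tau}}{1-z},
\end{equation}
and $Q(2)$ is the total weight minus $Q(1)$. We thus need one fixed coefficient of a slowly changing product. During $s$ consecutive positions only $s$ factors are involved, so only $s+1$ coefficients of the product of the other factors matter.

\begin{lemma}\label{lem:window}
Let $\Lambda=\log^2K\log\log K$. Given a label $l$, an integer $0\le k\le K$ and a power series $E$ modulo $z^{K+1}$, the $n$ numbers $[z^k](EP_{l,\tau})$ can be computed in $O(n\Lambda\log N)$ operations.
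\end{lemma}

\begin{proof}
For an interval $I$ of positions, let $D(I)$ be the set of indices $i$ with $y_i=l$ and $\mathcal C_i\cap I\ne\emptyset$. Then $|D(I)|\le|I|$, and
\[
G_I=E\prod_{i\notin D(I),\ y_i=l}f_{i,\tau}
\]
is the same for all $\tau\in I$. We store only the coefficients of $G_I$ of degrees $\max\{0,k-|D(I)|\},\dots,k$.

Let $J$ be a half of $I$. Then $G_J=G_IH$, where $H$ is the product of the $f_{i,\tau}$ with $i\in D(I)\setminus D(J)$, taken at any $\tau\in J$. Its degree is at most $|D(I)|-|D(J)|$. The coefficients to be stored for $J$ therefore depend only on $H$ and the coefficients stored for $I$. At $I=\{\tau\}$ the answer is $w_\tau[z^{k-1}]G_I$ if $\tau$ has label $l$, and $[z^k]G_I$ otherwise.

Cut $[n]$ into $\lceil n/N\rceil$ intervals of length at most $N$, and halve each recursively. Visit the intervals from left to right while maintaining the weight of each candidate set before the current position. Every factor of $H$ is then available in constant time on entering $J$.

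A product of $s$ linear factors modulo $z^{K+1}$ costs $O(s\Lambda)$, using product trees on batches of $K$ factors. So each initial interval costs $O(N\Lambda)$, and each step from $I$ to $J$ costs $O(|I|\Lambda)$. The recursion has $O(\log N)$ levels.
\end{proof}

Applying Lemma~\ref{lem:window} to both coefficients in~\eqref{eq:binary} proves Theorem~\ref{thm:exact}(a).

\subsection{TS Algorithm: More Labels}\label{sec:ts}

We scan the positions and maintain all $P_l$ modulo $z^{K+1}$, at a total cost of $O(n\,\mul(K)\log N)$. It remains to evaluate the inner sum of~\eqref{eq:boundary}.

\paragraph*{Few Labels} We apply the idea of WS to the vote count $c$ in place of the position $\tau$. The following lemma, proved in Appendix~\ref{app:ts}, gives Theorem~\ref{thm:exact}(b).

\begin{lemma}\label{lem:few}
Given $P_1,\dots,P_L$ modulo $z^{K+1}$, all the numbers $[z^K]W_l(c)$ can be computed in $O(4^L\mul(K)\log K)$ operations.
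\end{lemma}

\paragraph*{Many Labels} Only $c\in[K]$ contributes to~\eqref{eq:boundary}. For each such $c$ we keep a balanced product tree, modulo $z^{K+1}$, for the matrices in~\eqref{eq:matrix} with $F_j=P_j^{\le c-1}$, $G_j=p_j(c)z^c$ and $H_j=P_j^{\le c}$. Building the trees costs $O(KL\,\mul(K))$. Each position changes at most two leaves per tree, at a total cost of $O(K\,\mul(K)\log L)$. Summing the coefficient of $z^K$ in the top right entry of the root, over all $\tau$ and $c$, gives $\sum_lu_lQ(l)$. Lemma~\ref{lem:bs} now gives Theorem~\ref{thm:exact}(c).

\subsection{CS Algorithm: Near-Linear Time for All $K$ and $L$}\label{sec:cs}

\paragraph*{Key Idea} By concentration, only about $M\sqrt K$ positions matter, and at each of them only about $\sqrt K$ degrees in $z$ and $\sqrt K$ values of $c$ matter. This alone leaves a cost of about $MK^{3/2}$. To remove the last factor $\sqrt K$, we treat $c$ symbolically. The distribution of each vote count is close to a piecewise polynomial. Inclusion--exclusion can be cut off after logarithmically many labels, which keeps the degree in $c$ small in a product over all labels. Aligning the pieces on dyadic grids keeps their number small as well.

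\paragraph*{Setup} Let $w_\tau=1/|\mathcal C_i|$ for $\tau\in\mathcal C_i$. For a large absolute constant $C_0$, put
\[
B=\lceil C_0\log(n/\varepsilon)\rceil,\quad \eta=2^{-B},\quad R=\lceil\sqrt K\rceil,\quad m=21B^2R,\quad \delta=(m+2)\eta,\quad r=12B.
\]
In particular $B\ge11$ and $L\delta\le1/2$. From now on $\Ot$ hides factors $B^{O(1)}$, and $\|F\|$ is the sum of the absolute values of the coefficients of $F$.

We replace the factor $w_\tau z$ of the set containing $\tau$ by $z$. Then $P_l$ is the probability generating function of $X_l$, the number of chosen candidates of label $l$ up to position $\tau$ in a uniformly random world that chooses $\tau$. The $X_l$ are independent, and each is a sum of independent Bernoulli variables. Put $X=\sum_lX_l$, and say that $l$ \emph{wins} if it is the smallest label maximizing $X_l$. Then
\begin{equation}\label{eq:prob}
\overline{Q2}(l)=\sum_\tau w_\tau\Pr[X=K,\ l\text{ wins}],\qquad
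W_l(c)=\E\big[z^X\,\mathbb I[X_l=c,\ l\text{ wins}]\big].
\end{equation}
The lemmas below are proved in Appendix~\ref{app:cs}.

\paragraph*{Step 1: Critical Positions} We first discard most positions.

\begin{lemma}\label{lem:crit}
In time $\Ot(n)$ one can find an interval of $O(MB^2R)$ \emph{critical} positions with the following properties. At every other position, $\Pr[X=K]\le\eta$. At every critical position, $\operatorname{Var}X\le(2BR)^2$ and $\Pr[|X-K|\ge m]\le\eta$.
\end{lemma}

We scan only the critical positions and compute modulo $z^m+1$. Modulo this polynomial, $1-z$ has the inverse $(1+z+\dots+z^{m-1})/2$.

In place of $[z^K]$ we use the linear map $\pi$ that sends $z^{K+jm}$ to $(-1)^j$ for integers $j$, and all other monomials to zero. It vanishes on multiples of $z^m+1$, and $|\pi(F)|\le\|F\|$.

\paragraph*{Step 2: Cells} Let $\sigma_l$ be the standard deviation of $X_l$. Round the mean and the variance of each of its Bernoulli summands down to multiples of $1/N$, and let $\hat\mu_l$ and $\hat v_l$ be the two sums. Let $s_l$ be the largest power of two not exceeding $\sqrt{\hat v_l}+1$. Then
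\begin{equation}\label{eq:scale}
|\hat\mu_l-\E X_l|\le1,\qquad s_l-1\le\sigma_l\le2s_l.
\end{equation}
The \emph{cells} of $l$ are the intervals $[ks_l,(k+1)s_l)$, for integers $k\ge0$, that meet $[\hat\mu_l-3Bs_l,\hat\mu_l+3Bs_l]$. There are at most $6B+1$ of them. Their union is the \emph{window} $[\alpha_l,\beta_l)$.

The residue of $P_l$ gives the numbers $p_l^\circ(i)=\sum_{j\in\mathbb Z}(-1)^jp_l(i+jm)$. On a cell with left end $a$, let $\tilde p_l$ be the polynomial of degree less than $B$ that agrees with $p_l^\circ$ at $a,\dots,a+B-1$. Outside the window, let $\tilde p_l=0$. All these data depend only on the factors of label $l$.

\begin{lemma}\label{lem:cells}
At a critical position, $\beta_l-\alpha_l\le m$, $\Pr[X_l\notin[\alpha_l,\beta_l)]\le\eta$, and $\sum_i|\tilde p_l(i)-p_l(i)|\le\delta$.
\end{lemma}

\paragraph*{Step 3: Truncated Inclusion--Exclusion} Call a pair $(c,l)$ a \emph{score}. A score $(i,j)$ \emph{beats} $(c,l)$ if $i>c$, or if $i=c$ and $j<l$. This is a total order. The expected number of labels that beat $(c,l)$ is
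\[
\lambda(c,l)=\sum_{(i,j)\text{ beats }(c,l)}p_j(i),
\]
which is monotone along the order. We keep the values $\tilde p_j(i)$, for $i$ in the window of $j$, in a balanced search tree with subtree sums. This estimates any $\lambda(c,l)$ to within $1$, allowing $1/2$ for rounding.

Let $\alpha=\max_l\alpha_l$ and $\beta=\max_l\beta_l$, so that $\beta-\alpha\le m$. Consider the scores with $\alpha\le c<\beta$. A binary search that compares the estimates with $B+1$ finds such a score $(c^*,l^*)$ with two properties: $\lambda\le B+2$ on it and on all stronger scores, and $\lambda\ge B$ on all weaker ones. The search can start from the strongest score $(\beta-1,1)$, whose estimate is zero. We \emph{keep} the scores with $c^*<c<\beta$ and the scores $(c^*,l)$ with $l\le l^*$.

Write $T_j(c)=\sum_{i>c}\tilde p_j(i)z^i$ for the approximate tail of $P_j$, and consider
\begin{equation}\label{eq:ie}
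\prod_{j<l}\big(P_j-xT_j(c-1)\big)\cdot x\,\tilde p_l(c)z^c\cdot\prod_{j>l}\big(P_j-xT_j(c)\big).
\end{equation}
Let $\widetilde W_l(c)$ be the result of deleting the terms of degree above $r$ in $x$ and then setting $x=1$.

\begin{lemma}\label{lem:error}
At a critical position, for every label $l$,
\[
\Big|\Pr[X=K,\ l\text{ wins}]-\sum_{c:\ (c,l)\text{ kept}}\pi\big(\widetilde W_l(c)\big)\Big|=O(mL\delta).
\]
\end{lemma}

\paragraph*{Step 4: Symbolic Products} Substitute $x=\xi(1-z)^B$, and compute modulo $z^m+1$ and $\xi^{r+1}$. Define
\[
A_j(c)=\begin{pmatrix}P_j-xT_j(c-1)&\ u_jx\big(T_j(c-1)-T_j(c)\big)\\0&P_j-xT_j(c)\end{pmatrix}.
\]
Write the top right entry of $A_1(c)\cdots A_L(c)$ as a polynomial of degree at most $r$ in $\xi$, and then set $\xi=(1-z)^{-B}$. By~\eqref{eq:matrix}, the result is $\sum_lu_l\widetilde W_l(c)$ modulo $z^m+1$. The next lemma says that we can store such a product for all $c$ at about the cost of storing it for one.

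\begin{lemma}\label{lem:compact}
Let $J$ be an interval of labels with $N_J$ candidate sets in total, and let $\alpha_J=\max_{j\in J}\alpha_j$. At a critical position, $[\alpha_J,\infty)$ splits into $O(B^2)$ intervals on each of which the entries of $\prod_{j\in J}A_j(c)$ are fixed polynomials in $z$, $\xi$, $c$ and $z^c$. Their degrees in the last three variables are $O(B^2)$. This description has size $\Ot(\min\{m,N_J\})$. It can be computed in that many operations from the data of Step 2 if $|J|=1$, and otherwise from the descriptions of two intervals that partition $J$.
\end{lemma}

\paragraph*{Efficient Algorithm} At the first critical position, CS builds the product trees for the $P_l$, the search tree of Step 3, and a balanced tree over the labels that holds the descriptions of Lemma~\ref{lem:compact}. At every critical position $\tau$ it does the following.
\begin{enumerate}
\item Update the trees for the at most two labels whose factors changed, and find $(c^*,l^*)$.
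\item Sum the top right entry of the root over $c^*<c<\beta$. On each interval of its description, this replaces every monomial $c^i(z^c)^k$ by a sum $\sum_cc^iz^{kc}$ of at most $m$ terms.
\item Combine $O(\log L)$ nodes into descriptions for the labels up to $l^*$ and for the labels after $l^*$. At $c=c^*$, multiply the top right entry of the first by the bottom right entry of the second. An empty product of matrices is the identity.
\item Add the last two results, set $\xi=(1-z)^{-B}$, apply $\pi$, and multiply by $w_\tau$.
\end{enumerate}
The sum of these values over all critical positions is the linear form
\begin{equation}\label{eq:form}
Z(u)=\sum_lu_lq_l,\qquad q_l=\sum_{\tau\text{ critical}}w_\tau\sum_{c:\ (c,l)\text{ kept}}\pi\big(\widetilde W_{l,\tau}(c)\big).
\end{equation}
CS returns $q_1,\dots,q_L$, which it obtains from Lemma~\ref{lem:bs}.

\stitle{(Complexity)} Polynomials of degree below $m$ are stored at their actual length.
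\begin{itemize}
\item Building a node above $s$ candidate sets costs $\Ot(s)$, so the initialization costs $\Ot(n)$ in total.
\item Each critical position needs $O(\log n)$ node updates, $O(m)$ changes to the search tree and $B^{O(1)}$ further polynomial operations. It costs $\Ot(m)=\Ot(\sqrt K)$.
\item There are $\Ot(M\sqrt K)$ critical positions.
\end{itemize}
The total is $\Ot(n+MK)$ operations. Appendix~\ref{app:bits} shows that numbers of $B^{O(1)}$ bits suffice and completes the proof of Theorem~\ref{thm:prec}.

\section{Application: Data Cleaning for ML}\label{sec:clean}

CPClean~\cite{cp} repeatedly selects the candidate set whose cleaning minimizes the expected entropy of the predictions on a validation set $D_{val}$. For each validation example it needs Q2 on every dataset $\mathcal D_\tau$ obtained by replacing the set that contains $\tau$ with $\{\tau\}$. In~\cite{cp} these are separate queries, so a selection step is quadratic in $NM$.

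\begin{corollary}\label{cor:clean}
The values $Q2(l)$ on $\mathcal D_\tau$, for all $l$ and $\tau$, can be computed in $O(L)$ times the cost in Theorem~\ref{thm:exact}. For two labels and any $K$, a selection step of CPClean takes $|D_{val}|\,n\log^{O(1)}n$ operations.
\end{corollary}

\begin{proof}
Every monomial of $Q(l)$ contains exactly one weight from each candidate set. Hence $\partial Q(l)/\partial w_\tau$, evaluated at unit weights, is $Q2(l)$ on $\mathcal D_\tau$. Apply Lemma~\ref{lem:bs} once per label. Each entropy is then a sum of $L$ terms.
\end{proof}

\section{Related Work}\label{sec:related}

\stitle{KNN over Incomplete Data.} The model, the decomposition by the $K$-th neighbor and by the winner's vote count, and the product tree over candidate sets are due to Karla\v{s} et al.~\cite{cp}. The model of Fan and Koutris~\cite{fk} is more general. It allows uncertain labels and other dependencies, which we do not treat. Angiulli and Fassetti~\cite{af} reduce binary KNN to a comparison of two order statistics, and use a one-against-all rule for more labels. Zhang et al.~\cite{banzhaf} recently solved a related counting problem, the Banzhaf values of binary KNN, in $O(NK^2)$ time.

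\stitle{Probabilistic Ranking and Voting.} Generating functions for ranks in probabilistic databases were developed by Li, Saha and Deshpande~\cite{lsd}. All probabilities of ranks up to $K$ can be found in $O(nK)$ time~\cite{bern,chang}. That matches the size of the table, which WS avoids computing. Imber and Kimelfeld~\cite{ik} compute plurality winning probabilities for independent voters in polynomial time, without a constraint on the total number of votes.

\stitle{Algebraic and Analytic Tools.} Passing a shrinking range of coefficients down a product tree is familiar from transposed polynomial algorithms~\cite{bls}. Fourier decay of sums of independent variables and piecewise polynomial approximation are standard in distribution learning~\cite{dks,cdss}. Truncated inclusion--exclusion goes back to Brun and Bonferroni. CS combines these tools into the updatable description of Lemma~\ref{lem:compact}.

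\section{Conclusion}\label{sec:concl}

We showed that the KNN counting query can be answered at near-linear cost for every $K$: exactly for two labels, and to any polylogarithmic number of bits of the fractions for any number of labels. We also lowered the cost of exact counting with more labels, and made the selection step of CPClean near-linear for binary classification.

\appendix

\section{The TS Algorithm}\label{app:ts}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Fix $l$, and let $Y=[L]\setminus\{l\}$ and $K'=K+l-1$. Put $F_j=zP_j$ for $j<l$ and $F_j=P_j$ for $j>l$. Then
\[
[z^K]W_l(c)=p_l(c)\,[z^{K'-c}]\prod_{j\in Y}F_j^{\le c}.
\]
We halve the interval $[0,K+1)$ of values of $c$ recursively. For an interval $I=[a,b)$ and every $S\subseteq Y$, let $G_{I,S}=\prod_{j\in Y\setminus S}F_j^{\le a-1}$. We store its coefficients of the degrees $d$ with
\begin{equation}\label{eq:range}
K'-(|S|+1)(b-1)\le d\le K'-(|S|+1)a .
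\end{equation}
There are at most $L|I|$ such degrees. At the root, $G_{I,S}$ is $1$ if $S=Y$ and $0$ otherwise.

Split $I$ into $[a,a')$ and $J=[a',b)$. The left half has the same polynomials and a smaller range of degrees. For the right half, put $E_j=F_j^{\le a'-1}-F_j^{\le a-1}$. Then
\[
G_{J,S}=\sum_{T\subseteq Y\setminus S}G_{I,S\cup T}\prod_{j\in T}E_j .
\]
A monomial of $\prod_{j\in T}E_j$ has a degree $e$ with $|T|a\le e\le|T|(b-1)$. If $d$ satisfies~\eqref{eq:range} for $(J,S)$, then $d-e$ satisfies it for $(I,S\cup T)$. So the stored coefficients suffice. After factoring out powers of $z$, the step takes $O(3^L)$ multiplications of polynomials of length $O(L|I|)$.

At a leaf $I=[c,c+1)$, expanding $F_j^{\le c}=F_j^{\le c-1}+([z^c]F_j)z^c$ gives
\[
[z^{K'-c}]\prod_{j\in Y}F_j^{\le c}=\sum_{S\subseteq Y}\Big(\prod_{j\in S}[z^c]F_j\Big)\,[z^{K'-(|S|+1)c}]G_{I,S},
\]
and these are exactly the stored coefficients. Over all levels and all $l$, the cost is $O(L\,3^L\mul(LK)\log K)=O(4^L\mul(K)\log K)$.
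\end{proof}

\section{The CS Algorithm}\label{app:cs}

\subsection{Proof of Correctness}

Let $V$ be a sum of independent Bernoulli variables with standard deviation at most $\rho$, where $\rho\ge1$. Bernstein's inequality gives
\begin{equation}\label{eq:tail}
\Pr[|V-\E V|\ge B\rho]\le2\exp\Big(-\frac{B^2\rho^2}{2\rho^2+2B\rho/3}\Big)\le2e^{-B}\le\eta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Let $\mu(\tau)=\sum_{\tau'\le\tau}w_{\tau'}$, and let $\hat\mu(\tau)$ be the same sum with each weight rounded down to a multiple of $1/n$. Both $\hat\mu(\tau)$ and $\E X$ are within $1$ of $\mu(\tau)$. Call $\tau$ critical if $|\hat\mu(\tau)-K|\le2B^2R+2$. These positions form an interval. Since $\mu$ grows by at least $1/M$ per position, there are $O(MB^2R)$ of them.

Put $d=|\E X-K|$, so that $\operatorname{Var}X\le\E X\le K+d$. At a position that is not critical, $d\ge2B^2R$ and hence $d^2\ge B^2(K+d)$. Then~\eqref{eq:tail} with $\rho=\sqrt{K+d}$ gives $\Pr[X=K]\le\eta$.

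At a critical position, $d\le3B^2R$ and hence $\operatorname{Var}X\le4B^2R^2$. Since $m-d\ge2B^2R$, the last claim follows from~\eqref{eq:tail} with $\rho=2BR$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
We have $s_l\le\sigma_l+1\le3BR$, so the window has length at most $(6B+1)3BR\le m$. If $X_l$ lies outside it, then $|X_l-\E X_l|\ge3Bs_l-1\ge2Bs_l$. By~\eqref{eq:scale} and~\eqref{eq:tail} this has probability at most $\eta$.

For $i$ in the window and $j\ne0$, the integers $i+jm$ are distinct and lie outside the window. So the sum of $|p_l^\circ(i)-p_l(i)|$ over the window is at most $\eta$. It remains to show that $|\tilde p_l-p_l^\circ|\le\eta$ at each point of the window.

For $|\zeta|=1$ and $0\le q\le1$ we have $|1-q+q\zeta|^2=1-q(1-q)|1-\zeta|^2$. Multiplying over the Bernoulli summands gives $|P_l(\zeta)|\le\exp(-\sigma_l^2|1-\zeta|^2/2)$. Moreover,
\[
p_l^\circ(i)=\frac1m\sum_{\zeta^m=-1}P_l(\zeta)\zeta^{-i}.
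\]
If $\sigma_l=0$, each cell has one point and there is no interpolation error. Otherwise, with $\Delta$ denoting the forward difference,
\[
|\Delta^Bp_l^\circ(i)|\le\max_{y\ge0}y^Be^{-\sigma_l^2y^2/2}=\Big(\frac{B}{e\sigma_l^2}\Big)^{B/2}.
\]
Consider a point $a+k$ of the cell with left end $a$, so that $0\le k\le s_l-1\le\sigma_l$. The remainder in Newton's forward formula is
\[
p_l^\circ(a+k)-\tilde p_l(a+k)=\sum_{i=0}^{k-B}\binom{k-1-i}{B-1}\Delta^Bp_l^\circ(a+i).
\]
Its binomial coefficients sum to $\binom kB\le(e\sigma_l/B)^B$. The error is therefore at most $(e/B)^{B/2}\le\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
There are four sources of error.

\emph{Replacing $[z^K]$ by $\pi$.} By~\eqref{eq:prob}, $\pi(\sum_cW_l(c))$ differs from $\Pr[X=K,\ l\text{ wins}]$ by at most $\Pr[|X-K|\ge m]\le\eta$.

\emph{Scores that are not kept.} The norm $\|W_l(c)\|$ is the probability that $l$ wins with $c$ votes. If $l$ wins with $c<\alpha$, then a label $j$ with $\alpha_j=\alpha$ is outside its window. If $l$ wins with $c\ge\beta$, then $l$ is outside its window. These values of $c$ contribute at most $2\eta$ in total. The at most $m$ other discarded scores $(c,l)$ have $\lambda(c,l)\ge B$. If $l$ wins with $c$ votes, then no $(X_j,j)$ beats $(c,l)$. By independence, this has probability at most $e^{-\lambda(c,l)}\le\eta$.

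\emph{Replacing $p_j$ by $\tilde p_j$.} At $x=1$, each of the $L$ factors of~\eqref{eq:ie} is within $\delta$ in norm of the corresponding factor of $W_l(c)$, and the latter has norm at most $1$. The norm is submultiplicative, so the two products differ by at most $(1+\delta)^L-1\le2L\delta$.

\emph{Truncation.} For a kept score, the norms of the tails in~\eqref{eq:ie} sum to at most $\lambda(c,l)+L\delta\le2B$. Each deleted term contains $k\ge r$ tails. Since $\|P_j\|=1$ and $|\tilde p_l(c)|\le2$, the deleted terms have total norm at most
\[
2\sum_{k\ge12B}\frac{(2B)^k}{k!}\le2\sum_{k\ge12B}\Big(\frac{2eB}{k}\Big)^k\le2\sum_{k\ge12B}2^{-k}\le\eta .
\]

The last two errors occur for at most $m$ values of $c$, which gives the claimed bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
\emph{One label.} For $c\ge\beta_j$, both tails in $A_j(c)$ vanish. Now let $[a,b)$ be a cell of $j$, on which $\tilde p_j$ is a polynomial $g$ of degree less than $B$. Newton's formula $g(i+h)=\sum_{k<B}\binom hk\Delta^kg(i)$ gives the identity of power series
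\[
H(i):=(1-z)^B\sum_{h\ge0}g(i+h)z^{i+h}=z^i\sum_{k=0}^{B-1}\Delta^kg(i)\,z^k(1-z)^{B-1-k}.
\]
Put $U=(1-z)^BT_j(b-1)-H(b)$, which does not depend on $c$. For $a\le c<b$,
\[
(1-z)^BT_j(c-1)=U+H(c),\qquad(1-z)^BT_j(c)=U+H(c+1).
\]
Both $H(c)$ and $H(c+1)$ equal $z^c$ times a polynomial in $c$ and $z$ of degree at most $B$ in each variable.

On each cell, $A_j(c)$ is therefore $P_j$ times the identity, plus $\xi$ times a matrix of degree at most $1$ in $z^c$ and at most $B$ in $c$. Here we treat $z^c$ as a separate variable. If $j$ has $N_j$ candidate sets, then $\hat\mu_j\le N_j$ and $s_j\le2N_j$. So $\beta_j$ and the degree in $z$ are $O(BN_j)$. The formulas above can be evaluated modulo $z^m+1$ in $\Ot(\min\{m,N_j\})$ operations.

\emph{Number of intervals.} Cut $[\alpha_J,\infty)$ at all cell endpoints of all labels in $J$. Consider the labels with a given value $s_j=s$. Their endpoints are multiples of $s$ and are at most
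\[
\alpha_j+(6B+1)s\le\alpha_J+(6B+1)s.
\]
However many such labels there are, they contribute at most $6B+2$ distinct cuts. Since $s$ is a power of two, it takes $O(\log n)=O(B)$ values. This gives $O(B^2)$ intervals.

\emph{Products.} Each interval lies in a single cell of $j$ or in $[\beta_j,\infty)$, for every $j\in J$. In the product, the coefficient of $\xi^k$ has degree at most $k$ in $z^c$ and at most $kB$ in $c$. Only $k\le r$ is retained. The degree in $z$ is $O(BN_J)$, and it is below $m$ after reduction. So the description consists of $B^{O(1)}$ polynomials in $z$, each of length $\Ot(\min\{m,N_J\})$.

Finally, suppose $J$ is split into $J_1$ and $J_2$. Each interval for $J$ lies within one interval for $J_1$ and one for $J_2$. Hence $B^{O(1)}$ polynomial multiplications produce the description for $J$.
\end{proof}

\subsection{Bit Complexity}\label{app:bits}

\begin{proof}[Proof of Theorem~\ref{thm:prec}]
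By~\eqref{eq:prob} and Lemmas~\ref{lem:crit} and~\ref{lem:error}, the numbers in~\eqref{eq:form} satisfy
\[
|q_l-\overline{Q2}(l)|=O(nmL\delta)=O(n^4B^42^{-B}).
\]
This is at most $\varepsilon/2$ when $C_0$ is large enough. It remains to compute each $q_l$ to within $\varepsilon/2$.

Multiply polynomials by the complex fast Fourier transform, and evaluate all long sums by balanced trees. The computation of $Z$ is then a program of size $S=\Ot(n+MK)$ in $u_1,\dots,u_L$. Its constants are roots of unity and rationals of $B^{O(1)}$ bits, each of which can be approximated to $B^{O(1)}$ bits in $B^{O(1)}$ time.

\emph{Depth.} Every version of a node in a product tree is computed from its current children, and never from its own earlier version. The trees have $O(\log n)$ levels. Each level, each leaf description and each final evaluation has depth $B^{O(1)}$. So the program has depth $h=B^{O(1)}$.

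\emph{Magnitudes.} Take $u=(1,\dots,1)$. Reduction modulo $z^m+1$ and $\xi^{r+1}$ does not increase norms. Products of factors $f_{i,\tau}$ have norm at most $1$. In a leaf description, the part free of $\xi$ is $P_j$ times the identity. By the explicit formulas above, the entries of the coefficient of $\xi$ have norm at most some $\Gamma_0=2^{B^{O(1)}}$. The entries at any node therefore have norm at most $\sum_{k\le r}(2L\Gamma_0)^k=2^{B^{O(1)}}$.

The substitutions for $c$ and $\xi$ raise quantities of norm $(nB)^{O(1)}$ to powers $B^{O(1)}$. The intermediate values of a Fourier multiplication are polynomially bounded in its length and in the norms of its inputs. Thus all values of the program have modulus at most some $\Gamma=2^{B^{O(1)}}$.

\emph{Rounding.} The derivative program of Lemma~\ref{lem:bs} runs backwards. The derivative of $Z$ with respect to an intermediate value is a sum over the at most $2S$ uses of that value. Each term is the derivative with respect to a later value, multiplied by $\pm1$ or by a value of the program. So all derivatives have modulus at most $\Gamma'=(2S\Gamma)^h$.

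In fixed-point arithmetic, as long as the error is below $1$, each of the $2h$ forward and backward levels increases it by a factor $O(S\Gamma')$, including the new rounding. Hence $O(h\log(S\Gamma')+\log(n/\varepsilon))=B^{O(1)}$ bits give error at most $\varepsilon/2$.

The forward values are evaluated while the program is generated, and the same precision supplies the estimates of Step 3. The critical positions and the cells are computed exactly from rationals of $O(\log n)$ bits. Every operation thus costs $B^{O(1)}$ bit operations.
\end{proof}

\section{Three Labels and Matrix Multiplication}\label{app:mm}

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
Let $a_{ik}$, $b_{kj}$ and $e_{ij}$ be indeterminates for $0\le i,j,k<d$. Put $K=8d^2+2$ and $c_k=3d^2+kd$, and define three polynomials of degree less than $K$:
\[
F_1=\sum_kz^{2d^2-2kd},\qquad F_2=\sum_{i,k}a_{ik}z^{c_k-i},\qquad F_3=\sum_{k,j}b_{kj}z^{c_k+1-j}.
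\]
We build an order with a front, a middle and a back. Any order can be realized by points on a line. There are three kinds of candidate sets.

\emph{Static sets.} Each has one candidate of weight $1$ at the front and one of weight $\theta$ at the back, so its factor in the middle is $z+\theta$. For label 1, we use $2d^2$ such sets whose product is $F_1$. For each $l\in\{2,3\}$, we use $K$ sets with product $G_l=\prod_{h=1}^K(z+h+\theta_{l,h})$. The part of $G_l$ that is linear in the $\theta_{l,h}$ is
\[
\sum_h\theta_{l,h}\prod_{h'\ne h}(z+h').
\]
The products in this sum form a basis of the polynomials of degree less than $K$. We can therefore choose the $\theta_{2,h}$ as linear forms in $a$, and the $\theta_{3,h}$ as linear forms in $b$, so that the linear parts of $G_2$ and $G_3$ are $F_2$ and $F_3$.

\emph{Switches.} Labels 2 and 3 get $d$ more sets each. The middle candidates of such a set have weights $1,-1,1,\dots$, and a candidate at the back brings its total weight to $1$. Each middle candidate toggles the factor of its set between $1$ and $z$. We visit all pairs $(i,j)$ along a path that starts at $(0,0)$ and changes one coordinate by one per step. With one toggle per step, the switches contribute $z^i$ to label 2 and $z^j$ to label 3 during the visit to $(i,j)$.

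\emph{Probes.} For each visit we add a set of label 1 with weights $(e_{ij},-e_{ij},1)$ and a set of label 2 with weights $(1,-1,1)$. Their first candidates form an adjacent pair, their second candidates follow immediately, and their third candidates are at the back. During every other visit, both sets have factor $1$.

This uses $n=\Theta(d^2)$ candidates. Let $\mathcal D$ place label 1 first in every probe pair, and let $\mathcal D'$ place label 2 first. Let $\Phi$ be $Q(3)$ on $\mathcal D$ minus $Q(3)$ on $\mathcal D'$.

A world has different sets of $K$ nearest neighbors in the two orders only if it chooses both members of a probe pair and they have ranks $K$ and $K+1$. Let $\gamma$ count the labels of the $K-1$ earlier chosen candidates. Then
\[
\frac{\partial\Phi}{\partial e_{ij}}=\sum_{\gamma_1+\gamma_2+\gamma_3=K-1}\chi(\gamma)\cdot[z^{\gamma_1}]F_1\cdot[z^{\gamma_2}](z^iG_2)\cdot[z^{\gamma_3}](z^jG_3),
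\]
where
\[
\chi(\gamma)=\mathbb I[\gamma_3>\max\{\gamma_1+1,\gamma_2\}]-\mathbb I[\gamma_3>\max\{\gamma_1,\gamma_2+1\}].
\]
The part that is bilinear in $(a,b)$ is obtained by replacing $G_2,G_3$ with $F_2,F_3$. Each of its nonzero terms has $\gamma_1+1\le2d^2+1<3d^2-d+2\le\gamma_3$, so that $\chi(\gamma)=\mathbb I[\gamma_3=\gamma_2+1]$. Together with $\gamma_1=2d^2-2kd$, this forces $\gamma_2=c_k$ and $\gamma_3=c_k+1$. The bilinear part is thus $\sum_ka_{ik}b_{kj}$.

Suppose that $Q(3)$ has programs of size at most $S$ on both datasets. Substituting the weights above needs only linear operations. By Lemma~\ref{lem:bs}, all $\partial\Phi/\partial e_{ij}$ can then be computed from $a$ and $b$ with $O(S)$ multiplications and some linear operations, where we set $e=0$.

The bilinear part of a product is a linear combination of the bilinear parts of its operands, plus two products of a linear form in $a$ with a linear form in $b$. By induction, all entries of the matrix product lie in the span of $O(S)$ such products. The least possible number of them is the rank of $d\times d$ matrix multiplication, which is at least $d^\omega$~\cite[Chapter 15]{bcs}. Hence $S=\Omega(d^\omega)=\Omega(n^{\omega/2})$.
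\end{proof}

\end{document}
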